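# SHARP BERRY-ESSEEN BOUNDS FOR A SMOOTHLY WEIGHTED REGRESSION ESTIMATOR WITH NEGATIVELY ASSOCIATED INNOVATIONS OF ZERO LONG-RUN VARIANCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In the fixed design model $Y_{ni}=g(x_{ni})+\epsilon_{ni}$, let the errors form a linear process whose coefficients are absolutely summable with nonzero sum. The innovations are identically distributed, weakly stationary and negatively associated, with a moment of order $2+\delta$, $0<\delta\le1$. For Lipschitz kernel-type weights spread over $N$ observations, we prove Berry-Esseen bounds that need no lower bound on the spectral density. The rate is $O(N^{-\delta/2}(\log N)^{2+\delta})$ if the covariances of the innovations decay exponentially, and $O(N^{-\delta(\theta-2)/(2\theta+2\delta)})$ if their tail sums are $O(q^{-\theta})$ with $\theta>2$. Strictly stationary examples with zero long-run variance show that neither rate can be improved. In particular, under third moments and exponential decay the exact worst-case order is $N^{-1/2}(\log N)^3$.

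## 1. Introduction

Suppose that we observe

$$Y_{ni}=g(x_{ni})+\epsilon_{ni},\qquad 1\le i\le n,$$

at nonrandom points $x_{ni}$, and estimate $g(x)$ by $g_n(x)=\sum_{i=1}^nw_{ni}Y_{ni}$. With $\sigma_n^2=\operatorname{Var}g_n(x)$ and $\Phi$ the standard normal distribution function, put

$$\Delta_n=\sup_u\left|P\big(\sigma_n^{-1}\{g_n(x)-Eg_n(x)\}\le u\big)-\Phi(u)\right|.$$

The errors are described by the following assumption.

**(A1)** The vector $(\epsilon_{n1},\dots,\epsilon_{nn})$ has the law of $(V_1,\dots,V_n)$, where $V_t=\sum_{j\in\mathbb Z}\psi_je_{t-j}$ and $\sum|\psi_j|<\infty$. The $e_t$ are identically distributed and negatively associated, with $Ee_0=0$, $0<Ee_0^2<\infty$ and $\operatorname{Cov}(e_t,e_{t+k})=-r_k$ for all $t$ and all $k\ge1$.

A family is *negatively associated* (NA) if coordinatewise increasing functions of two disjoint finite subfamilies are never positively correlated [6]. Thus $r_k\ge0$. The long-run variance is $\kappa=Ee_0^2-2\sum r_k\ge0$, and $\{e_t\}$ has spectral density

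$$f_e(\lambda)=\frac1{2\pi}\Big\{\kappa+\sum_{k\ge1}r_k|1-e^{\mathrm ik\lambda}|^2\Big\}.\tag{1.1}$$

We write $u(q)=2\sum_{k\ge q}r_k$.

Yang [17] bounded $\Delta_n$ for NA errors. Liang and Li [8] treated linear processes with NA innovations, not necessarily stationary. They reached $O(n^{-1/4}(\log n)^{3/4})$ for weights of order $1/n$, under third moments, exponential decay of $u$ and a tail condition on $\psi$. Ding et al. [2] obtained $O(n^{-1/6})$ under a weaker form of negative dependence, and Wiroonsri [16] gave Wasserstein bounds for bounded NA fields whose variance grows like the volume. For positively associated sums with linearly growing variance, Birkel [1] proved $O(n^{-1/2}\log^2n)$ under third moments and exponential decay, and showed by example that power decay does not give this rate.

The theorem of [8] requires $\max_i|w_{ni}|=O(\sigma_n^2)$, which its Corollary 2.2 derives from a lower bound on the spectral density. For kernel weights this excludes $\kappa=0$. Yet $\kappa=0$ arises naturally under NA. Multinomial, Dirichlet and permutation vectors have a nonrandom total, and adding independent centered translates of any such vector gives a stationary NA sequence with $\kappa=0$.

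Limit theorems with a vanishing spectral density are known under other structural assumptions. Robinson [12] treats regression errors that are linear in martingale differences. In the literature on hyperuniform processes, Krishnapur and Yogeshwaran [7] impose conditions on higher-order correlations, Flimmel and Lotz [3] study decorated lattices, and Spodarev [14] studies infinitely divisible moving averages. Closest to our examples is the work of Mastrilli [9], who shows that long displacements in a one-dimensional perturbed lattice produce non-Gaussian limits. We know of no Berry-Esseen bound for general NA sequences with $\kappa=0$.

Here we determine what Corollary 2.2 of [8] becomes for smooth weights and weakly stationary innovations when its spectral hypothesis is deleted. For weights of order $1/n$ and $\sum\psi_j\ne0$, the bound improves to $O(n^{-1/2}(\log n)^3)$, with no tail condition on $\psi$, and no bound of smaller order holds. More generally, when $\kappa=0$ we find the worst-case order of $\Delta_n$ for each covariance function satisfying (A2) and (A4) below.

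Section 2 states the results and Section 3 the lemmas behind them. Sections 4 and 5 contain the respective proofs. The letters $C,c$ stand for positive constants that may differ between occurrences, $\asymp$ denotes equality of orders, and $\|\cdot\|$ is the $\ell^2$ norm.

## 2. The main results

For $q\ge0$ let $U(q)=\sum_{k>q}k^2r_k$. We use three further assumptions.

**(A2)** $U(0)<\infty$.

**(A3)** $\sum\psi_j\ne0$, and there are $N=N(n)\to\infty$ and $C_0>0$ such that, for large $n$, the weights (extended by zero to $\mathbb Z$) vanish outside an interval of at most $C_0N$ integers and satisfy

$$\sup_i|w_{n,i+1}-w_{ni}|\le C_0N^{-2},\qquad \max_i|w_{ni}|\ge(C_0N)^{-1}.$$

**(A4)** There is $C_1$ such that $U(q^6)\le C_1U(q)^4$ for all integers $q\ge1$.

Put $a_l=\sum_iw_{ni}\psi_{i-l}$. Then $g_n(x)-Eg_n(x)$ has the law of $\sum_la_le_l$, and (1.1) gives

$$\sigma_n^2=\kappa\sum_la_l^2+\sum_{k\ge1}r_k\sum_l(a_l-a_{l+k})^2.\tag{2.1}$$

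If $\kappa>0$, let $b_l=a_l$. If $\kappa=0$, let $b_l=a_l-a_{l+d}$, where $d=\gcd\{k:r_k>0\}$. Set $\gamma_n=\sup_lb_l^2/\|b\|^2$. The upper bound holds for arbitrary weights.

**Theorem 2.1.** *Assume (A1), (A2), $\sigma_n>0$ and $E|e_0|^{2+\delta}\le M$, where $0<\delta\le1$. Then, for every integer $q\ge1$,*

$$\Delta_n\le C\big\{q^{2+\delta}\gamma_n^{\delta/2}+U(q)+U(q^6)^{1/4}\big\}.$$

*The constant depends only on $\delta$, $M$ and the covariance function of $\{e_t\}$.*

For the lower bound, define

$$R(N)=\min_{q=1,2,\dots}\big\{q^{2+\delta}N^{-\delta/2}+U(q)\big\},$$

and let $m_\delta$ be the absolute moment of order $2+\delta$ of the centered normal law with variance $2\sum r_k$.

**Theorem 2.2.** *Let $r_k\ge0$, not all zero, satisfy (A2) and (A4). Fix weights and an absolutely summable filter satisfying (A3), and let $0<\delta\le1$ and $M>m_\delta$. Let $\mathcal C$ be the class of sequences $\{e_t\}$ as in (A1) having these $r_k$, with $\kappa=0$ and $E|e_0|^{2+\delta}\le M$.*

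*(a) For all large $n$,*

$$cR(N)\le\sup_{\mathcal C}\Delta_n\le CR(N).$$

*(b) For every positive sequence $\beta_n\to0$, there is a single strictly stationary member of $\mathcal C$ for which $\limsup\Delta_n/(\beta_nR(N))=\infty$.*

**Corollary 2.1.** *Assume (A1), (A3) and $E|e_0|^{2+\delta}<\infty$, where $0<\delta\le1$. If $u(q)=O(e^{-\alpha q})$ for some $\alpha>0$, then*

$$\Delta_n=O\big(N^{-\delta/2}(\log N)^{2+\delta}\big).$$

*For every $\alpha$, and all weights and filters satisfying (A3), this assertion becomes false if the rate is replaced by one of smaller order.*

**Corollary 2.2.** *Assume (A1), (A3) and $E|e_0|^{2+\delta}<\infty$, where $0<\delta\le1$. If $u(q)=O(q^{-\theta})$ for some $\theta>2$, then*

$$\Delta_n=O\big(N^{-\delta(\theta-2)/(2\theta+2\delta)}\big),$$

*and this rate is optimal in the same sense. For $\theta=2$ there is an example with moments of all orders and $\liminf\Delta_n>0$.*

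**Remark 2.1.** (a) Let $\mathcal K\not\equiv0$ be Lipschitz on $\mathbb R$ and supported in $[-1,1]$. The weights $w_{ni}=(nh_n)^{-1}\mathcal K((x-i/n)/h_n)$ satisfy the conditions in (A3) with $N=nh_n$, provided $h_n<\min(x,1-x)$ and $nh_n\to\infty$. With a fixed bandwidth, $V_t=e_t$, $r_k=e^{-k}$ and $\delta=1$, our examples meet every hypothesis of [8, Corollary 2.2] except the spectral lower bound.

(b) Assumption (A4) holds for finitely supported $r$, for $r_k\asymp k^{-1-\theta}$ with $\theta>2$, and for $r_k=\exp(-\alpha k^s)$ with $s>0$.

(c) In the examples, a rare shock of size $\sqrt N/q$ enters the innovations and is withdrawn at least $q$ steps later. Its net effect on the estimator is comparable to $\sigma_n$ or larger. The moment condition and the covariances limit the frequency of such shocks, and these two limits give the two terms of $R(N)$.

(d) The lower bounds concern $\kappa=0$. We claim no optimality within the subclass $\kappa>0$, and we do not determine the rate for $\delta>1$.

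## 3. Some preliminary lemmas

Define

$$G(y)=\cos y-1+y^2/2,\qquad H(y)=\int_1^\infty G(sy)s^{-4}\,ds.$$

Both functions are even and convex. Since $G(y)\asymp\min(y^2,y^4)$, we have

$$H(y)\asymp\min(y^2,|y|^3),\qquad H(y+z)\le C\{H(y)+H(z)\}.\tag{3.1}$$

For sets of integers, $I<J$ means $\max I<\min J$. We write $L_l(F)$ for the Lipschitz constant of $F$ in its coordinate $l$. For complex variables, $\operatorname{Cov}(F_1,F_2)=EF_1F_2-EF_1EF_2$.

In Lemmas 3.1–3.3 the hypotheses of Theorem 2.1 are in force, and constants depend only on the quantities named there.

**Lemma 3.1.** *There is a real, centered, weakly stationary sequence $\{X_l\}$ such that $e_l=X_l$ if $\kappa>0$, and $e_l=X_l-X_{l-d}$ if $\kappa=0$. With $\rho(l)=EX_0X_l$, it satisfies*

$$c\|x\|^2\le E\Big(\sum x_lX_l\Big)^2\le C\|x\|^2,\qquad\sum_{l>m}|\rho(l)|\le U(m)\quad(m\ge0).\tag{3.2}$$

*If $I<J$ are finite and $F_1,F_2$ are complex Lipschitz functions, then*

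$$\big|\operatorname{Cov}\big(F_1(X_l,l\in I),F_2(X_m,m\in J)\big)\big|\le4\sum_{l\in I}\sum_{m\in J}L_l(F_1)L_m(F_2)|\rho(m-l)|.\tag{3.3}$$

*If $\kappa=0$, then also $0\le\rho(qd)\le U(q)/q$ for integers $q\ge1$.*

**Lemma 3.2.** *For finitely supported $x$ and every integer $q\ge1$,*

$$EH\Big(\sum x_lX_l\Big)\le C\Big\{\|x\|^3+U(q)\|x\|^2+q^{2+\delta}\sum|x_l|^{2+\delta}\Big\}.$$

**Lemma 3.3.** *There is $Q_0\ge1$ with the following property. Let $x$ be finitely supported, let $S=\sum x_lX_l$ have variance one, and put $\gamma=\max x_l^2/\|x\|^2$. Suppose that $\varepsilon>0$ satisfies*

$$Q:=\varepsilon^2/\gamma\ge Q_0,\qquad U(Q)\le\varepsilon^4,$$

*and that $EH(\sum_{l\in I}x_lX_l)\le A\varepsilon^3$ for every interval $I$ with $\sum_Ix_l^2\le3\varepsilon^2\|x\|^2$. Then*

$$\sup_u|P(S\le u)-\Phi(u)|\le C\varepsilon,$$

*where $C$ may also depend on $A$.*

**Lemma 3.4.** *Under (A1) and (A3), the following hold for large $n$.*

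*(a) $\sum_l(a_l-a_{l+k})^2\le C\min(k,N)^2N^{-3}$ for all $k\ge1$.*

*(b) For each $1\le k\le cN$, at least $cN$ indices $l$ satisfy $|a_l-a_{l+k}|\ge ckN^{-2}$.*

*(c) $\sigma_n>0$ and $\gamma_n\le C/N$.*

We now construct the examples. Let $r_k\ge0$ with $0<\sum r_k<\infty$, and let $\nu_k$ be measures on $(0,\infty)$ of mass at most one. Take independent symmetric infinitely divisible variables $\zeta_{lk}$, $l\in\mathbb Z$, $k\ge1$, with

$$\log Ee^{\mathrm is\zeta_{lk}}=r_k\Big\{-\frac{s^2}2+\int G(sy)y^{-2}\,\nu_k(dy)\Big\}.$$

Thus $\zeta_{lk}$ has variance $r_k$. A fraction $\nu_k(dy)$ of this variance comes from Poisson jumps $\pm y$, and the rest is Gaussian. Set

$$e_l=\sum_{k\ge1}(\zeta_{lk}-\zeta_{l-k,k}).\tag{3.4}$$

**Lemma 3.5.** *The sequence (3.4) is strictly stationary and NA, with covariances $-r_k$ and $\kappa=0$. For $0<\delta\le1$,*

$$E|e_0|^{2+\delta}\le m_\delta+2\sum_kr_k\int y^\delta\,\nu_k(dy).\tag{3.5}$$

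*If $\sigma_n>0$ and $v_{lk}=(a_l-a_{l+k})/\sigma_n$, then, with an absolute constant $c$,*

$$\Delta_n\ge c\sum_{k,l}r_kv_{lk}^2\int\min(1,y^2v_{lk}^2)\,\nu_k(dy).\tag{3.6}$$

## 4. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Since $a\in\ell^1$, Lemma 3.1 gives $\sum a_le_l=\sum b_lX_l$. It suffices to prove the bound for $\sum b_lX_l$ with arbitrary finitely supported $b$. Indeed, under truncation of $b$ the standardized sums converge in $L^2$ by (3.2), and the ratios $\max b_l^2/\|b\|^2$ converge.

Let $x$ be $b$ normalized to give variance one, so that $\|x\|\asymp1$, and put

$$\varepsilon=q^{2+\delta}\gamma^{\delta/2}+U(q)+U(q^6)^{1/4}.$$

We may assume $q\ge Q_0$, since replacing a smaller $q$ by $\lceil Q_0\rceil$ increases $\varepsilon$ by at most a constant factor. We may also assume $\varepsilon\le1$. Then $q\gamma^{1/2}\le1$, and so

$$\varepsilon\ge q^2(q\gamma^{1/2})^\delta\ge q^3\gamma^{1/2}.$$

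Hence $Q=\varepsilon^2/\gamma\ge q^6\ge Q_0$ and $U(Q)\le U(q^6)\le\varepsilon^4$. If $\sum_Ix_l^2\le3\varepsilon^2\|x\|^2$, Lemma 3.2 yields

$$EH\Big(\sum_Ix_lX_l\Big)\le C\varepsilon^2\{\varepsilon+U(q)+q^{2+\delta}\gamma^{\delta/2}\}\le C\varepsilon^3.$$

Lemma 3.3 completes the proof. □

*Proof of Theorem 2.2.* The upper bound follows from Theorem 2.1, Lemma 3.4(c) and (A4).

Write $\ell(q)=q^{2+\delta}N^{-\delta/2}$, and let $q$ be the least positive integer with $U(q)\le\ell(q)$. For large $n$,

$$U(q-1)\ge\ell(q)/8.\tag{4.1}$$

For $q\ge2$ this follows from $U(q-1)>\ell(q-1)$, and for $q=1$ from $U(0)>0$. Monotonicity of $U$ and $\ell$ now gives

$$\ell(q)/8\le R(N)\le2\ell(q).$$

By (A2), $R(N)\to0$. As in the preceding proof, $q^3N^{-1/2}\le\ell(q)$ for large $n$, so $q^6=o(N)$.

Let $\chi=\min\{1/8,(M-m_\delta)/2\}$. In (3.4) take $\nu_k=0$ for $k<q$. For $k\ge q$, let $\nu_k$ put mass $\chi\ell(q)/U(q-1)$ at $y=\sqrt N/q$. This mass is at most one by (4.1). Since $\sum_{k\ge q}r_k\le U(q-1)/q^2$,

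$$2\sum_kr_k\int y^\delta\nu_k(dy)\le2\chi\,\ell(q)\,q^{-2-\delta}N^{\delta/2}=2\chi.$$

By (3.5), the sequence belongs to $\mathcal C$.

By (2.1) and Lemma 3.4(a), $\sigma_n^2\le CN^{-3}$. For each $q\le k\le q^6$, Lemma 3.4(b) therefore supplies at least $cN$ indices $l$ with $|v_{lk}|\ge ck/\sqrt N$. For these indices $y|v_{lk}|\ge c$. Thus the right side of (3.6) is at least

$$c\,\frac{\ell(q)}{U(q-1)}\sum_{q\le k\le q^6}k^2r_k=c\,\ell(q)\Big\{1-\frac{U(q^6)}{U(q-1)}\Big\}.$$

By (A4), $U(q^6)\le C_1\ell(q)^3U(q-1)$, so the expression in braces tends to one. This proves (a).

For (b), denote the measures just chosen by $\nu_k^{(n)}$. Take large $n_1<n_2<\cdots$ with $\beta_{n_j}\le4^{-j}$, and use $\nu_k=\sum_{j\ge1}2^{-j}\nu_k^{(n_j)}$. By (3.5), the resulting sequence lies in $\mathcal C$. The numbers $v_{lk}$ do not depend on the measures, and all terms of (3.6) are nonnegative. Hence $\Delta_{n_j}\ge c2^{-j}R(N(n_j))$, which proves (b). □

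*Proof of Corollary 2.1.* Here $U(q)=O(q^2e^{-\alpha q})$. Apply Theorem 2.1 and Lemma 3.4(c) with $q=\lceil\alpha^{-1}\log N\rceil$.

For optimality take $r_k=e^{-\alpha k}$, which satisfies (A4). If $q\le\delta(4\alpha)^{-1}\log N$, then $U(q)\ge cN^{-\delta/4}$. Therefore $R(N)\asymp N^{-\delta/2}(\log N)^{2+\delta}$, and Theorem 2.2(b) applies. □

*Proof of Corollary 2.2.* Summation over dyadic ranges gives $U(q)=O(q^{2-\theta})$. Apply Theorem 2.1 and Lemma 3.4(c) with $q=\lceil N^{\delta/(2\theta+2\delta)}\rceil$. For $r_k=k^{-1-\theta}$ we have $U(q)\asymp q^{2-\theta}$. Thus (A4) holds, $R(N)$ has the stated order, and Theorem 2.2(b) applies.

For $\theta=2$, take $r_k=k^{-3}$ and let each $\nu_k$ be the unit mass at $1$. Then $e_0$ is a difference of two independent Poisson variables. By (2.1) and Lemma 3.4(a), $\sigma_n^2\le CN^{-3}\log N$. For $N^{2/3}\le k\le cN$, at least $cN$ indices satisfy $|v_{lk}|\ge ck(N\log N)^{-1/2}\ge1$. So (3.6) gives

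$$\Delta_n\ge\frac c{\log N}\sum_{N^{2/3}\le k\le cN}\frac1k\ge c.\qquad\square$$

## 5. Proofs of lemmas

We use two known inequalities.

**Lemma 5.1** (Shao [13]). *If $Z_1,\dots,Z_m$ are centered and NA, and $s\ge2$, then*

$$E\Big|\sum Z_j\Big|^s\le C_s\Big\{\sum E|Z_j|^s+\Big(\sum EZ_j^2\Big)^{s/2}\Big\}.$$

**Lemma 5.2** (Esseen; see [11]). *If $S$ has characteristic function $\varphi$, then for $T>0$,*

$$\sup_u|P(S\le u)-\Phi(u)|\le C\int_{-T}^T\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac CT.$$

*Proof of Lemma 3.1.* For $\kappa>0$, (3.2) follows from (1.1) and $|\rho(k)|=r_k$. Let $\kappa=0$. Then

$$f(\lambda):=\frac{f_e(\lambda)}{|1-e^{-\mathrm id\lambda}|^2}=\frac1{2\pi}\sum_{k:\,r_k>0}r_k\Big|\sum_{j=0}^{k/d-1}e^{\mathrm ijd\lambda}\Big|^2.$$

The series converges uniformly by (A2). It is positive when $d\lambda\in2\pi\mathbb Z$. A zero elsewhere would force $k\lambda\in2\pi\mathbb Z$ whenever $r_k>0$, contrary to the definition of $d$. So $f$ is bounded away from zero and infinity.

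Using the spectral representation $e_l=\int e^{\mathrm il\lambda}\mathcal Z(d\lambda)$, define

$$X_l=\int e^{\mathrm il\lambda}(1-e^{-\mathrm id\lambda})^{-1}\mathcal Z(d\lambda).$$

This sequence has spectral density $f$ and satisfies $e_l=X_l-X_{l-d}$. Its covariances vanish off $d\mathbb Z$, and

$$\rho(jd)=\sum_kr_k(k/d-|j|)_+.$$

This gives (3.2) and the bound on $\rho(qd)$.

The main observation is that $X_l$ is both an increasing function of the past innovations and a decreasing function of the future ones. Indeed,

$$X_l-\frac1m\sum_{j=1}^mX_{l-jd}=\sum_{j=0}^{m-1}\Big(1-\frac jm\Big)e_{l-jd},$$

$$X_l-\frac1m\sum_{j=1}^mX_{l+jd}=-\sum_{j=1}^{m}\Big(1-\frac{j-1}m\Big)e_{l+jd}.$$

By (3.2), both expressions tend to $X_l$ in $L^2$ as $m\to\infty$. In particular $X_l$ is real. Use the first approximation on $I$ and the second on $J$. They involve disjoint sets of innovations. By NA and passage to the limit, $\operatorname{Cov}(F_1,F_2)\ge0$ for real increasing Lipschitz $F_1,F_2$. When $\kappa>0$, the opposite inequality holds directly by NA.

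We finish with Newman's argument [10]. For real Lipschitz $F_j$, put $\bar F_j=\sum_lL_l(F_j)X_l$, so that $\bar F_j\pm F_j$ are increasing. For $\tau=\pm1$,

$$\sum_{s=\pm1}\operatorname{Cov}(\bar F_1+sF_1,\bar F_2+\tau sF_2)=2\{\operatorname{Cov}(\bar F_1,\bar F_2)+\tau\operatorname{Cov}(F_1,F_2)\}.$$

The left side has the same sign for both values of $\tau$. Hence $|\operatorname{Cov}(F_1,F_2)|\le|\operatorname{Cov}(\bar F_1,\bar F_2)|$. Separating real and imaginary parts gives (3.3). □

In the next two proofs we write $\Gamma(I,J)=\sum_{l\in I,\,m\in J}|x_lx_m\rho(m-l)|$.

*Proof of Lemma 3.2.* First, centered NA variables satisfy

$$EH\Big(\sum Z_j\Big)\le C\Big\{\Big(\sum EZ_j^2\Big)^{3/2}+\sum EH(Z_j)\Big\}.\tag{5.1}$$

To see this, split $Z_j$ into $Z_j'=\max(-1,\min(Z_j,1))$ and $Z_j''=Z_j-Z_j'$. Each of these families is NA, and $|Z_j'|^3+(Z_j'')^2\le CH(Z_j)$. Center both families, use $H(y+z)\le C(|y|^3+z^2)$, and apply Lemma 5.1 with $s=3$ and $s=2$.

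If $\kappa>0$, apply (5.1) separately to the positive and negative coefficients. Since $H(y)\le C|y|^{2+\delta}$, the lemma follows. Assume from now on that $\kappa=0$.

Let $B_1<B_2<\cdots$ and $Z_j=\sum_{B_j}x_lX_l$. Let the $Z_j^*$ be independent, with $Z_j^*$ distributed as $Z_j$, and put $\Gamma=\sum_{i<j}\Gamma(B_i,B_j)$. By repeated use of (3.3), the characteristic functions of $\sum Z_j$ and $\sum Z_j^*$ differ at $s$ by at most $4s^2\Gamma$. Their variances differ by at most $2\Gamma$. The definition of $H$ therefore gives

$$\Big|EH\Big(\sum Z_j\Big)-EH\Big(\sum Z_j^*\Big)\Big|\le5\Gamma.\tag{5.2}$$

Now partition $\mathbb Z$ into intervals $B_j$ of $q$ integers, and treat even and odd $j$ separately. For each parity, $\Gamma\le U(q)\|x\|^2$ by (3.2). Using (3.1), (5.2), (5.1) and then the convexity of $H$ within each block, we get

$$EH\Big(\sum x_lX_l\Big)\le C\Big\{\|x\|^3+U(q)\|x\|^2+\frac1q\sum_lEH(qx_lX_l)\Big\}.\tag{5.3}$$

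Fix $l$ and put $D=X_{l+qd}-X_l=\sum_{j=1}^qe_{l+jd}$. By Jensen's inequality, (5.2) for two singletons, and Lemma 3.1,

$$EH(sX_l)\le EH(sX_l^*-sX_{l+qd}^*)\le C|s|^{2+\delta}E|D|^{2+\delta}+5s^2U(q)/q.\tag{5.4}$$

We claim that

$$E|D|^{2+\delta}\le Cq.\tag{5.5}$$

Truncate each summand of $D$ monotonically at $\pm B$, where $B=q^{1/\delta}$. Write $D=D'+D''$, with $D'$ the centered sum of the truncated terms. Lemma 5.1 gives

$$E(D'')^2\le CqB^{-\delta}=C,\qquad E|D''|^{2+\delta}\le Cq,\qquad E(D')^4\le C(q^2+qB^{2-\delta})\le Cq^{2/\delta}.$$

Since $ED^2\le4\rho(0)$, we also have $E(D')^2\le C$. By Hölder's inequality,

$$E|D'|^{2+\delta}\le\{E(D')^2\}^{1-\delta/2}\{E(D')^4\}^{\delta/2}\le Cq.$$

This proves (5.5). Substituting (5.4) and (5.5), with $s=qx_l$, into (5.3) proves the lemma. □

*Proof of Lemma 3.3.* We use a recursion for characteristic functions, in the manner of Tikhomirov [15] and Heinrich [5], so that no blocks need to be discarded. We may assume $\varepsilon\le\varepsilon_0$, and we consider $|t|\le T=\varepsilon_0/\varepsilon$. Here $\varepsilon_0$ is a small constant on which the constants in Steps 1–3 do not depend.

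*Step 1: blocks.* Let $v=\varepsilon^2\|x\|^2\asymp\varepsilon^2$, so that $x_l^2\le v/Q\le v$. Divide an interval containing the support of $x$ into intervals $I_1<\dots<I_K$ with $v\le\sum_{I_k}x_l^2\le3v$. To do so, close each interval as soon as its sum reaches $v$, and join any remainder to the last one. Then $K\le\varepsilon^{-2}$ and $|I_k|\ge Q$. Put

$$Z_k=\sum_{I_k}x_lX_l,\qquad\Gamma_k=\sum_{j\le k-2}\Gamma(I_j,I_k),\qquad\tau_k=EZ_k^2+2EZ_kZ_{k-1},$$

with $Z_k=\Gamma_k=0$ for $k\le0$. By (3.2),

$$\sum\Gamma_k\le\|x\|^2U(Q)\le C\varepsilon^4,\qquad\Big|\sum\tau_k-1\Big|\le C\varepsilon^4.\tag{5.6}$$

At most $h$ pairs of indices at distance $h$ straddle a given cut. Hence

$$\Gamma(I_{k-1},I_k)\le v\sum_{h\ge1}|\rho(h)|\min(h/Q,3).$$

The last sum tends to zero as $Q\to\infty$. We can therefore choose $Q_0$ so that $\tau_k\ge c\varepsilon^2$ for $1\le k\le K$.

*Step 2: the recursion.* Fix $C_2$ with $EZ_k^2\le C_2^2\varepsilon^2$, and put

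$$\eta=C_2|t|\varepsilon,\qquad\mu=\varepsilon^3(t^2+|t|^3).$$

Then $\eta^3\le C\mu$, and $\eta\le1/64$ if $\varepsilon_0$ is small. Define

$$z_k=e^{\mathrm itZ_k}-1,\qquad P_{kj}=z_kz_{k-1}\cdots z_{k-j+1},\qquad\Gamma_{kj}=\Gamma_k+\dots+\Gamma_{k-j+1}.$$

For $j\le3$ let $\alpha_{kj}=EP_{kj}$. These three numbers are $O(\eta^2)$. The hypothesis and (3.1) give $E\min(|tZ_k|^2,|tZ_k|^3)\le C\mu$. Taylor's formula then gives

$$\alpha_{k1}=-\tfrac12t^2EZ_k^2+O(\mu),\qquad\alpha_{k2}=-t^2EZ_kZ_{k-1}+O(\mu),\qquad\alpha_{k3}=O(\mu).\tag{5.7}$$

For $j\ge4$, bound $|P_{kj}|$ by the average of two products of factors $|z_s|^2$, taken over the even and the odd indices of $P_{kj}$ respectively. Each factor is at most $4$, is $2|t|$-Lipschitz in $Z_s$, and has mean at most $\eta^2$. In a product of $m$ such factors, separating the last factor $|z_s|^2$ changes the mean by at most $4^mt^2\Gamma_s$, by (3.3). Iterating, we obtain

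$$E|P_{kj}|\le\eta^{j-1}+2^jt^2\Gamma_{kj}.\tag{5.8}$$

So for $j\ge4$ we can choose $\alpha_{kj}$ with $|\alpha_{kj}|\le\eta^{j-1}$ and $|EP_{kj}-\alpha_{kj}|\le2^jt^2\Gamma_{kj}$.

Let $W_k=\exp(\mathrm it\sum_{s\le k}Z_s)$, $\varphi_k=EW_k$ and $J=4+\lceil\log_4(1/\varepsilon)\rceil$. Iterating $W_k=(1+z_k)W_{k-1}$ gives

$$W_k=W_{k-1}+\sum_{j=1}^JP_{kj}W_{k-j-1}+P_{k,J+1}W_{k-J-1}.$$

By (3.3), $|\operatorname{Cov}(W_{k-j-1},P_{kj})|\le2^{j+1}t^2\Gamma_{kj}$. With (5.8), this yields

$$\varphi_k=\varphi_{k-1}+\sum_{j=1}^J\alpha_{kj}\varphi_{k-j-1}+\omega_k,\qquad|\omega_k|\le\eta^J+C2^Jt^2\Gamma_{k,J+1}.\tag{5.9}$$

We have $\eta^{J-2}\le\varepsilon^3$ and $(J+1)2^J\le4^J\le C/\varepsilon$. Hence, by (5.6) and $K\le\varepsilon^{-2}$,

$$\sum_{k=1}^K|\omega_k|\le Ct^2\varepsilon^3.\tag{5.10}$$

*Step 3: solving the recursion.* For $0\le s\le K$, let $f_k^{(s)}$ solve (5.9) for $k>s$ with $\omega_k$ omitted. The initial values are $f_k^{(0)}=1$ for $k\le0$ and, when $s\ge1$, $f_s^{(s)}=1$ and $f_k^{(s)}=0$ for $k<s$. By linearity,

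$$\varphi_K=f_K^{(0)}+\sum_{s=1}^K\omega_sf_K^{(s)}.\tag{5.11}$$

Each $f=f^{(s)}$ satisfies

$$|f_k/f_{k-1}-1|\le C\eta^2\le1/2\qquad(k>s).$$

Indeed, if this holds before step $k$, then $|f_{k-j-1}|\le2^j|f_{k-1}|$ for all $j\ge1$. The assertion at step $k$ then follows from $\sum_j2^j|\alpha_{kj}|\le C\eta^2$.

Insert this estimate and (5.7) into the recursion. For $k\ge s+3$, and for all $k\ge1$ when $s=0$, we get

$$f_k/f_{k-1}=1-\tfrac12t^2\tau_k+O(\mu)=\exp\{-\tfrac12t^2\tau_k+O(\mu)\}.$$

Since $\mu\le2\varepsilon_0t^2\varepsilon^2$ and $\tau_k\ge c\varepsilon^2$, these ratios have modulus at most one for small $\varepsilon_0$. Thus $|f_K^{(s)}|\le9/4$. Also, by (5.6), $f_K^{(0)}=\exp(-t^2/2+\vartheta)$ with

$$|\vartheta|\le C\varepsilon(t^2+|t|^3)\le t^2/4.$$

Now (5.10) and (5.11) give

$$|\varphi_K-e^{-t^2/2}|\le C\varepsilon(t^2+|t|^3)e^{-t^2/4}+Ct^2\varepsilon^3.$$

Lemma 5.2 bounds the required distance by $C(\varepsilon+T^2\varepsilon^3+1/T)\le C\varepsilon$. □

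*Proof of Lemma 3.4.* By (A3), $|w_{ni}|\le C/N$ and $|w_{ni}-w_{n,i+k}|\le C\min(|k|,N)N^{-2}$. The latter difference is nonzero for at most $CN$ indices. Since $a_l=\sum_j\psi_jw_{n,l+j}$, Minkowski's inequality gives (a). We also get

$$|a_l|\le C/N,\qquad|a_l-a_{l+k}|\le CkN^{-2}.\tag{5.12}$$

With $\Psi=\sum\psi_j\ne0$,

$$N\sup_l|a_l-\Psi w_{nl}|\le C\sum_j|\psi_j|\min(|j|/N,1)\to0.$$

Let $I$ be the interval in (A3). It follows that, for some $c_1>0$ and all large $n$, we have $|a_l|\ge2c_1/N$ on a subinterval of at least $c_1N$ integers, while $|a_l|\le c_1/N$ outside $I$.

For $k\le c_1N$, start from $k$ consecutive points of this subinterval and move in steps of $k$ until leaving $I$. These progressions are disjoint, so

$$\sum_{l\in I}|a_l-a_{l+k}|\ge c_1k/N.$$

Terms smaller than $c_1k/(2C_0N^2)$ contribute at most half of this amount. By (5.12), at least $cN$ terms are not that small, which proves (b).

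Finally, we have shown that $a_l^2\ge cN^{-2}$ for $cN$ indices and, when $\kappa=0$, that $(a_l-a_{l+d})^2\ge cN^{-4}$ for $cN$ indices. With (5.12) this gives $\gamma_n\le C/N$ in both cases. Since $a$ is a nonzero summable sequence, (2.1) gives $\sigma_n>0$. □

*Proof of Lemma 3.5.* The series (3.4) has independent centered terms and converges almost surely and in $L^2$. Strict stationarity is clear. Each $\zeta_{lk}$ occurs only in $e_l$ and $e_{l+k}$, with opposite signs. This gives the covariances and $Ee_0^2=2\sum r_k$.

Let $F_1,F_2$ be bounded increasing functions of $(e_l)_{l\in I}$ and $(e_l)_{l\in J}$, where $I,J$ are finite and disjoint. Condition on all the $\zeta$'s except the finitely many that occur in both families. After changing the signs of some of these, $F_1$ is increasing and $F_2$ is decreasing in them. By Harris's inequality [4], that increasing functions of independent variables are nonnegatively correlated, the conditional covariance is nonpositive. The two conditional means depend on disjoint sets of $\zeta$'s and are independent. This proves NA.

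The characteristic function of $e_0$ is $e^{-\Lambda(s)}$, where

$$\Lambda(s)=s^2\sum r_k-D_0(s),\qquad D_0(s)=2\sum_kr_k\int G(sy)y^{-2}\nu_k(dy).$$

Here $0\le\Lambda(s)\le s^2\sum r_k$. Let $Z$ be centered normal with variance $2\sum r_k$. As $e^{-z}-1+z$ is increasing for $z\ge0$,

$$EG(se_0)=e^{-\Lambda(s)}-1+\Lambda(s)+D_0(s)\le EG(sZ)+D_0(s).$$

Integrate against $s^{-3-\delta}ds$. Since $\int_0^\infty G(sy)s^{-3-\delta}ds=c_\delta|y|^{2+\delta}$ with $0<c_\delta<\infty$, we obtain (3.5).

The standardized estimator has the law of $S=\sum_{l,k}v_{lk}\zeta_{lk}$. Its characteristic function is $\exp\{-s^2/2+D_1(s)\}$, where

$$D_1(s)=\sum_{k,l}r_k\int G(sv_{lk}y)y^{-2}\nu_k(dy)\ge0.$$

The function $e^{-u^2/2}=\int e^{\mathrm isu}d\Phi(s)$ has total variation $2$. Consequently,

$$2\Delta_n\ge Ee^{-S^2/2}-\int e^{-u^2/2}d\Phi(u)=\int e^{-s^2/2}\big(e^{D_1(s)}-1\big)d\Phi(s)\ge c\int_1^2D_1(s)\,ds.$$

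For $1\le s\le2$ we have $G(svy)y^{-2}\ge cv^2\min(1,y^2v^2)$, and (3.6) follows. □

## References

[1] T. Birkel, *On the convergence rate in the central limit theorem for associated processes*, Ann. Probab. **16** (1988), 1685–1698.

[2] L. Ding, P. Chen, and Y. Li, *Berry-Esseen bounds of weighted kernel estimator for a nonparametric regression model based on linear process errors under a LNQD sequence*, J. Inequal. Appl. (2018), doi:10.1186/s13660-017-1604-8.

[3] D. Flimmel and L. Lotz, *Decorated lattices: hyperuniformity and limit theorems*, arXiv:2611.20213.

[4] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc. **56** (1960), 13–20.

[5] L. Heinrich, *A method for the derivation of limit theorems for sums of m-dependent random variables*, Z. Wahrsch. Verw. Gebiete **60** (1982), 501–515.

[6] K. Joag-Dev and F. Proschan, *Negative association of random variables, with applications*, Ann. Statist. **11** (1983), 286–295.

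[7] M. Krishnapur and D. Yogeshwaran, *Stationary random measures: covariance asymptotics, variance bounds and central limit theorems*, arXiv:2411.08848.

[8] H.-Y. Liang and Y.-Y. Li, *A Berry-Esseen type bound of regression estimator based on linear process errors*, J. Korean Math. Soc. **45** (2008), 1753–1767.

[9] G. Mastrilli, *Asymptotic fluctuations of smooth linear statistics of independently perturbed lattices*, arXiv:2503.02627.

[10] C. M. Newman, *Normal fluctuations and the FKG inequalities*, Comm. Math. Phys. **74** (1980), 119–128.

[11] V. V. Petrov, *Limit Theorems of Probability Theory*, Oxford University Press, New York, 1995.

[12] P. M. Robinson, *Large-sample inference for nonparametric regression with dependent errors*, Ann. Statist. **25** (1997), 2054–2083.

[13] Q. M. Shao, *A comparison theorem on moment inequalities between negatively associated and independent random variables*, J. Theoret. Probab. **13** (2000), 343–356.

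[14] E. Spodarev, *Integrated hyperuniform infinitely divisible moving averages: a geometry-driven hierarchy of limit laws*, arXiv:2407.06806.

[15] A. N. Tikhomirov, *On the convergence rate in the central limit theorem for weakly dependent random variables*, Theory Probab. Appl. **25** (1980), 790–809.

[16] N. Wiroonsri, *Stein's method for negatively associated random variables with applications to second order stationary random fields*, arXiv:1710.03106.

[17] S. C. Yang, *Uniformly asymptotic normality of the regression weighted estimator for negatively associated samples*, Statist. Probab. Lett. **62** (2003), 101–110.
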